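\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\setlist[enumerate]{label=\textup{(\roman*)}}
\def\R{\mathbf R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\cE{\mathcal E}
\def\cP{\mathcal P}
\def\cM{\mathcal M}
\def\cD{\mathcal D}
\def\one{\mathbf 1}
\def\veps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Rockafellian relaxation under a maximum principle]{Rockafellian relaxation of one-sided state constraints: global solution and stability under a maximum principle}
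\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rockafellian relaxation protects a stochastic control problem against corrupted scenarios, at the price of a nonconvex objective. A global theory is developed for linear state equations with additive noise and one-sided state constraints or losses. The control is unconstrained, and its quadratic cost must satisfy a maximum principle, as the $H^{-1}$ norm does for elliptic equations. With an $L^1$ penalty of weight $\theta$, a global minimizer for $N$ scenarios is obtained from polynomially many convex control problems. For arbitrary distributions, the relaxed optimal control is unique for all but countably many weights $\alpha$ of the control cost, and
\[
\int_0^\infty\|z_\P(\alpha)-z_\Q(\alpha)\|^2\,d\alpha\le 2\theta\,\|\P-\Q\|_1 .
\]
The constant is sharp. For randomly chosen $\alpha$, and up to a small correction of the control, this gives a dimension-free out-of-sample bound for adversarially corrupted samples. Weaker results are proved for the Conditional Value-at-Risk of the peak violation. For the Poisson equation on an interval with nodal constraints and an $H^{-s}$ control cost, computing the relaxed value to inverse polynomial accuracy takes polynomial time if $1\le s<3/2$ and is NP-hard if $0\le s<1$.
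\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A control that keeps a temperature, a water level or a concentration above a prescribed limit must do so for inputs that are not known in advance. If $s(\xi,z)$ solves a partial differential equation (PDE) with random input $\xi\sim\P$ and control $z$, the basic problem is
\begin{equation}\label{eq:basic}
\min_z\ \frac\alpha2\|z\|^2\quad\text{subject to}\quad s(\xi,z)\ge u_{\min}\quad\P\text{-a.s.}
\end{equation}
Problems of this kind and their chance-constrained versions are studied in \cite{FHH,GW}. They depend on the support of $\P$, so a single corrupted scenario can make them arbitrarily expensive or infeasible.

Rockafellian relaxation \cite{RCE} lets the optimizer pay to alter the distribution. It is related to distributionally favorable optimization \cite{JX} and to scenario discarding \cite{CG}, where alterations are limited by a budget. Applied to \eqref{eq:basic} with an $L^1$ penalty, it gives
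\begin{equation}\label{eq:relaxed}
\min_z\ \frac\alpha2\|z\|^2+\theta\,\P\big[s(\xi,z)\not\ge u_{\min}\big].
\end{equation}

The method was brought to PDE-constrained optimization in \cite{ACDR}. Antil, Bustos, Carney and Venegas \cite{ABCV} combined it with the Conditional Value-at-Risk (CVaR) and proved $\Gamma$-convergence as the corruption vanishes. They left open how to treat state constraints and how to minimize the bivariate objective. The two questions are linked. With $N$ scenarios, \eqref{eq:relaxed} can have $2^N$ local minimizers. If the scenarios are jointly feasible, alternating minimization started from the zero perturbation never deletes any of them.

A third question concerns a fixed amount of corruption. The estimates in \cite{RCE} compare minimizers of one problem with near-minimizers of another. For a nonconvex objective these may lie far from the true minimizer, which can jump under an arbitrarily small change of $\P$.

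This paper answers the three questions for linear equations with additive noise, one-sided constraints or losses, and unconstrained controls whose norm satisfies a maximum principle (Assumptions~\ref{as:Y} and~\ref{as:J}). Admissible norms include the energy norm of \cite{NS} for elliptic equations and the $L^2$ norm for scalar first-order dynamics. The distribution is arbitrary, and the noise may be infinite-dimensional.

The first objective is to show that, in this class, the relaxation is both stable and tractable.
\begin{itemize}
\item The path $\alpha\mapsto z_\P(\alpha)$ of global minimizers is $\frac12$-H\"older continuous in $\P$, from total variation to $L^2(d\alpha)$, with a sharp constant that depends only on $\theta$ (Theorem~\ref{thm:stable}). No growth, moment or uniqueness condition is assumed.
\item On average over $\alpha$, the $\delta$-minimizers form a set of diameter $O(\delta^{1/4})$ (Theorem~\ref{thm:error}). This covers corruptions that have no structure at all.
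\item For random $\alpha$, the sampled relaxation obeys a dimension-free out-of-sample bound, up to a small correction of the control, even when an adversary replaces samples (Theorem~\ref{thm:sample}).
\item A global minimizer for $N$ scenarios is obtained from $O(N^3\log^2N)$ convex control problems (Theorem~\ref{thm:alg}).
\end{itemize}
For the CVaR of the peak violation we obtain a fully polynomial approximation scheme and averaged stability with a smaller exponent (Theorem~\ref{thm:cvar}).

The second objective is to locate the boundary of the class. For the Poisson equation on an interval, tractability and stability both end exactly at the $H^{-1}$ norm (Theorem~\ref{thm:hard} and Proposition~\ref{prop:unstable}). Even with that norm, the problem is NP-hard if the diffusion coefficient is random, if the constraints are two-sided, or if the penalty is replaced by a budget. Our positive results do not cover the numerical examples of \cite{ABCV}, which have random operators, two-sided tracking and an $L^2$ cost.

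The underlying structure is submodularity, which goes back in potential theory to Choquet \cite{Cho}. The comparison and partial minimization arguments are those of Topkis \cite{Top}, and generic uniqueness through nested minimizers is familiar from total variation problems \cite{CD}. The closest precedents for Theorem~\ref{thm:alg} are the reductions of problems with indicator variables to submodular minimization in \cite{AG,HG}. Submodularity also appears in chance-constrained integer programming \cite{KKL}, and it is used in \cite{MP} to compute worst-case distributions for elliptic PDEs. The proof of Theorem~\ref{thm:stable} was suggested by the principle of Crandall and Tartar \cite{CT} that an order-preserving conservative map is a contraction. To our knowledge, the stability inequality, the error bound, the sampling bound and the Sobolev threshold are new.

Section~\ref{sec:prelim} states the assumptions, and Section~\ref{sec:uncorrupted} studies the solution path of a single problem. Section~\ref{sec:main} contains the main theorems, which Section~\ref{sec:cases} applies to control problems and to CVaR. Section~\ref{sec:hard} gives the negative results, and Section~\ref{sec:concl} concludes.

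\section{Notation and preliminaries}\label{sec:prelim}

We identify a control $z$ with the state $y$ that it produces in the absence of noise, and we let $\|y\|$ be the norm of that control. The space of these states is $Y$, and $\cE(y):=\frac12\|y\|^2$.

\begin{assump}[Maximum principle]\label{as:Y}
$Y$ is a separable real Hilbert space and a vector lattice with closed positive cone, and $\|\,|y|\,\|\le\|y\|$ for all $y\in Y$.
\end{assump}

This is the first Beurling--Deny condition \cite{BD}. It is equivalent to $\ip{y^+}{y^-}\le0$ for all $y$. Recall that a function $F$ on a lattice is \emph{submodular} if $F(u\vee v)+F(u\wedge v)\le F(u)+F(v)$ for all $u,v$.

\begin{definition}[Shortfall functional]
A shortfall functional is a map $L:Y\to[0,\infty]$ that is nonincreasing, submodular and sequentially weakly lower semicontinuous. It is proper if $L\not\equiv\infty$.
\end{definition}

\begin{assump}[Properties of the loss]\label{as:J}
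$(\Xi,\mathcal A)$ is a measurable space, $J:\Xi\times Y\to[0,\infty]$ is jointly measurable, and every $J(\xi,\cdot)$ is a convex shortfall functional.
\end{assump}

The main example is a state constraint, with $J(\xi,y)=0$ if $y\ge\psi(\xi)$ and $J(\xi,y)=\infty$ otherwise. Both assumptions are in force through Section~\ref{sec:main}. We denote the cone of potentials by
\[
\cP:=\{u\in Y:\ip uw\ge0\text{ for all }w\ge0\}.
\]

\begin{lemma}\label{lem:energy}
The following statements hold.
\begin{enumerate}
\item $\cE$ is submodular.
\item If $u\in\cP$ and $y\ge u$, then $\cE(y-u)\le\cE(y)-\cE(u)$.
\item If $u,v\in\cP$, then $\cE(u-v)\le\cE(u)+\cE(v)-2\cE(u\wedge v)$.
\item For every $y\in Y$ there is $u\in\cP$ with $u\ge y$ and $\cE(y-u)\le\cE(y)-\cE(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The elements $u\vee v$ and $u\wedge v$ have sum $u+v$ and difference $|u-v|$, so (i) follows from the parallelogram law. Item (ii) follows from
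\begin{equation}\label{eq:expand}
\cE(y)-\cE(u)-\cE(y-u)=\ip u{y-u}.
\end{equation}
For (iii), put $w=u-v$. Then $u\wedge v=u-w^+=v-w^-$, so
\[
2\cE(u\wedge v)=\ip uv-\ip u{w^-}-\ip v{w^+}+\ip{w^+}{w^-}\le\ip uv=\cE(u)+\cE(v)-\cE(u-v).
\]
For (iv), let $u$ be the element of least norm in $\{x:x\ge y\}$, so that $\ip u{x-u}\ge0$ for all $x\ge y$. The choice $x=u+w$ with $w\ge0$ gives $u\in\cP$. The choice $x=y$ and \eqref{eq:expand} give the inequality.
\end{proof}

\begin{lemma}\label{lem:trunc}
Let $F$ be a submodular function from a lattice to $[0,\infty]$ that is nondecreasing or nonincreasing. Then $\min\{F,\theta\}$ is submodular for every $\theta>0$.
\end{lemma}
\begin{proof}
Let $p\le q$ be the values of $F$ at two points. By monotonicity, the values at their meet and join can be labeled $p'\le p$ and $q'\ge q$. If $q\ge\theta$, then $q$ and $q'$ are both truncated to $\theta$, and the claim follows from $p'\le p$. If $q<\theta$, it follows from $p'+q'\le p+q$.
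\end{proof}

Fix $\theta>0$. For $\alpha>0$ and a finite measure $\mu$ on $\Xi$, consider
\begin{equation}\label{eq:Rock}
\Phi_\mu(y,t):=\alpha\,\cE(y)+\int_\Xi(1+t(\xi))\,J(\xi,y)\,d\mu+\theta\int_\Xi|t(\xi)|\,d\mu,
\end{equation}
where $t:\Xi\to[-1,0]$ is measurable and $0\cdot\infty=0$. At $t=0$ this is the unrelaxed objective, so it is a Rockafellian anchored at $0$. The best perturbation equals $-1$ where $J(\xi,y)>\theta$ and $0$ elsewhere. Hence
\begin{equation}\label{eq:reduced}
\min_t\Phi_\mu(y,t)=\alpha\,\cE(y)+L_\mu(y),\qquad L_\mu(y):=\int_\Xi\min\{J(\xi,y),\theta\}\,d\mu .
\end{equation}
By Lemma~\ref{lem:trunc} and Fatou's lemma, $L_\mu$ is a shortfall functional with values in $[0,\theta\mu(\Xi)]$. We write $\|\mu-\nu\|_1:=|\mu-\nu|(\Xi)$.

\begin{remark}\label{rem:norm}
In \cite{ACDR,ABCV} the perturbed density must integrate to one. If their reference measure charges a scenario with zero loss, the deleted mass is best moved there. The $L^1$ Rockafellian then reduces to \eqref{eq:reduced}, with $\theta$ equal to twice its penalty parameter. We work with \eqref{eq:Rock} throughout.
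\end{remark}

\section{The uncorrupted problem}\label{sec:uncorrupted}

For a proper shortfall functional $L$ and $\alpha>0$, let $W_L(\alpha)$ be the infimum of $\alpha\cE+L$ and let $\cM_L(\alpha)$ be the set of minimizers. The function $W_L$ is finite, nonnegative, nondecreasing and concave. We call $\alpha$ \emph{regular} for $L$ if $W_L$ is differentiable there. This excludes at most countably many values.

\begin{prop}\label{prop:path}
Let $L$ be a proper shortfall functional.
\begin{enumerate}
\item $\cM_L(\alpha)$ is a nonempty subset of $\cP$. For each of its elements $y$, the number $\cE(y)$ is a supergradient of $W_L$ at $\alpha$.
\item Let $L'=L+D$ be a proper shortfall functional, where $D:Y\to[0,\infty]$ is nonincreasing. If $y\in\cM_L(\alpha)$ and $y'\in\cM_{L'}(\alpha)$, then $y\wedge y'\in\cM_L(\alpha)$.
\item For regular $\alpha$ there is exactly one minimizer $y_L(\alpha)$. The map $y_L$ is nonincreasing and continuous on the set of regular values.
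\end{enumerate}
\end{prop}
\begin{proof}
Put $\varphi=\alpha\cE+L$. This function is coercive and sequentially weakly lower semicontinuous, so it has a minimizer $y$. For $w\ge0$ and $\tau>0$ we have $L(y+\tau w)\le L(y)<\infty$, and therefore $\cE(y+\tau w)\ge\cE(y)$. Letting $\tau\downarrow0$ gives $y\in\cP$. Moreover $W_L(\alpha')\le W_L(\alpha)+(\alpha'-\alpha)\cE(y)$ for all $\alpha'>0$. This proves (i).

For (ii), submodularity of $\varphi$ and monotonicity of $D$ give
\[
\varphi(y\wedge y')+(\varphi+D)(y\vee y')\le\varphi(y)+(\varphi+D)(y')<\infty .
\]
Since $y'$ minimizes $\varphi+D$, it follows that $\varphi(y\wedge y')\le\varphi(y)$.

Let $\alpha$ be regular and $y,y'\in\cM_L(\alpha)$. By (ii) with $D=0$, the element $y\wedge y'$ is also a minimizer. By (i), all three are potentials with energy $W_L'(\alpha)$. Lemma~\ref{lem:energy}(ii) then gives $y=y\wedge y'=y'$.

Finally, let $\alpha<\alpha'$ be regular. Then $y_L(\alpha)$ minimizes $\alpha'\cE+L+(\alpha'/\alpha-1)L$, so (ii) and uniqueness give $y_L(\alpha')\le y_L(\alpha)$. By Lemma~\ref{lem:energy}(ii),
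\[
\cE\big(y_L(\alpha)-y_L(\alpha')\big)\le W_L'(\alpha)-W_L'(\alpha').
\]
The derivative of a concave function is continuous on the set where it exists, which completes the proof.
\end{proof}

The next result converts the order between two solution paths into a bound on their distance.

\begin{prop}\label{prop:master}
Let $L_0$, $L_1=L_0+D_1$ and $L_2=L_0+D_2$ be proper shortfall functionals, where $D_1,D_2\ge0$ are nonincreasing. Write $y_k=y_{L_k}$ and $W_k=W_{L_k}$. Then $y_0\le y_1\wedge y_2$ outside a countable set, and for every $\bar\alpha>0$,
\begin{align}
\int_0^{\bar\alpha}\big(\cE(y_1)-\cE(y_0)\big)\,d\alpha&\le W_1(\bar\alpha)-W_0(\bar\alpha),\label{eq:cost}\\
\int_0^{\bar\alpha}\cE(y_1-y_2)\,d\alpha&\le W_1(\bar\alpha)+W_2(\bar\alpha)-2W_0(\bar\alpha).\label{eq:master}
\end{align}
Both integrands are nonnegative.
\end{prop}
\begin{proof}
Let $\alpha$ be regular for all three functionals. Proposition~\ref{prop:path}(ii) and uniqueness give $y_0\wedge y_k=y_0$ for $k=1,2$. By Lemma~\ref{lem:energy}(ii), $\cE(y_0)$ is at most $\cE(y_1)$ and at most $\cE(y_1\wedge y_2)$. Lemma~\ref{lem:energy}(iii) and Proposition~\ref{prop:path}(i) now yield
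\[
0\le\cE(y_1)-\cE(y_0)=(W_1-W_0)',\qquad \cE(y_1-y_2)\le(W_1+W_2-2W_0)'.
\]
Concave functions are locally absolutely continuous. We integrate over $[\tau,\bar\alpha]$, use $W_k(\tau)\ge W_0(\tau)$, and let $\tau\downarrow0$.
\end{proof}

\section{Analysis of corrupted Rockafellians}\label{sec:main}

We abbreviate $y_\mu:=y_{L_\mu}$ and $W_\mu:=W_{L_\mu}$. Thus $y_\mu(\alpha)$ is the globally optimal control of \eqref{eq:Rock}.

\subsection{Stability of the optimal control}

\begin{theorem}\label{thm:stable}
Suppose that Assumptions~\ref{as:Y} and~\ref{as:J} hold.
\begin{enumerate}
\item For all finite measures $\mu,\nu$ on $\Xi$,
\begin{equation}\label{eq:stable}
\int_0^\infty\|y_\mu(\alpha)-y_\nu(\alpha)\|^2\,d\alpha\le2\theta\,\|\mu-\nu\|_1 .
\end{equation}
The constant $2$ cannot be lowered.
\item If $\mu\le\nu$, then $y_\mu(\alpha)\le y_\nu(\alpha)$ for all but countably many $\alpha$.
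\item Let $\P,\Q$ be probability measures, and assume that $L_*:=\int J(\xi,\cdot)\,d\P$ is proper. Let $y_*$ and $W_*$ be the solution and the value of this unrelaxed, uncorrupted problem. Then, for every $\bar\alpha>0$,
\[
\int_0^{\bar\alpha}\|y_\Q(\alpha)-y_*(\alpha)\|^2\,d\alpha\le2\theta\,\|\P-\Q\|_1+2\big(W_*(\bar\alpha)-W_\P(\bar\alpha)\big),
\]
and the last term tends to zero as $\theta\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:master} with $L_0=L_{\mu\wedge\nu}$, $D_1=L_{(\mu-\nu)^+}$ and $D_2=L_{(\nu-\mu)^+}$. The right-hand side of \eqref{eq:master} is at most $\sup D_1+\sup D_2\le\theta\|\mu-\nu\|_1$. Letting $\bar\alpha\to\infty$ gives \eqref{eq:stable}. The order statement of the same proposition gives (ii).

For sharpness, take $Y=\R^2$, and let $\mu$ and $\nu$ be unit masses on the constraints $y_1\ge1$ and $y_2\ge1$. The two solutions are the coordinate vectors when $\alpha<2\theta$, and they vanish when $\alpha>2\theta$. Both sides of \eqref{eq:stable} equal $4\theta$.

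For (iii), take $L_0=L_{\P\wedge\Q}$, $L_1=L_\Q$ and $L_2=L_*$. Here
\[
D_2=L_{(\P-\Q)^+}+\int(J(\xi,\cdot)-\theta)_+\,d\P
\]
is nonincreasing. Since $W_\Q+W_\P-2W_0\le\theta\|\P-\Q\|_1$, the estimate follows from \eqref{eq:master}.

Now let $\theta\to\infty$. The values $W_\P(\bar\alpha)$ increase to a limit that is at most $W_*(\bar\alpha)$. The corresponding minimizers are therefore bounded, and a sequence of them converges weakly to some $\bar y$. By lower semicontinuity, the limit of the values is at least $\bar\alpha\cE(\bar y)+\int\min\{J(\xi,\bar y),\theta'\}\,d\P$ for every fixed $\theta'$. By monotone convergence it is at least $W_*(\bar\alpha)$.
\end{proof}

\begin{remark}
Item (ii) says that added outliers cannot displace clean scenarios. If $\Q=(1-\veps)\P+\veps\Q'$ with any $\veps<1$, then $y_\Q(\alpha)\ge y_\P(\alpha/(1-\veps))$ for almost every $\alpha$. Every constraint satisfied by the latter control is then satisfied by the former.

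The integration over $\alpha$ cannot be dropped, since the minimizer jumps even when there is one scenario. However, by Jensen's inequality the averaged control $\bar y_\P=\alpha_0^{-1}\int_{\alpha_0}^{2\alpha_0}y_\P\,d\alpha$ satisfies $\|\bar y_\P-\bar y_\Q\|^2\le2\theta\|\P-\Q\|_1/\alpha_0$ for all $\P$ and $\Q$.
\end{remark}

\subsection{Unstructured corruption and inexact minimizers}

In Theorem~\ref{thm:stable} the corrupted scenarios satisfy Assumption~\ref{as:J}. To remove this requirement we bound the whole set
\[
\cM_L^\delta(\alpha):=\{y:\alpha\cE(y)+L(y)\le W_L(\alpha)+\delta\}.
\]
The bound involves the second difference $R_W(\alpha,h):=2W(\alpha)-W(\alpha+h)-W(\alpha-h)$.

\begin{lemma}\label{lem:diam}
If $L$ is a proper shortfall functional, $0<h<\alpha$ and $\delta\ge0$, then
\[
\big(\diam\cM_L^\delta(\alpha)\big)^2\le\frac{32}h\big(R_{W_L}(\alpha,h)+3\delta\big).
\]
\end{lemma}
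\begin{proof}
Write $\varphi=\alpha\cE+L$, $W=W_L$ and $R=R_W(\alpha,h)$, and fix $v\in\cM_L(\alpha+h/2)$. Given $y\in\cM_L^\delta(\alpha)$, let $u\in\cP$ be its majorant from Lemma~\ref{lem:energy}(iv). Then $\varphi(u)\le\varphi(y)-\alpha\cE(y-u)$. Hence $u\in\cM_L^\delta(\alpha)$ and $\cE(y-u)\le\delta/\alpha\le\delta/h$.

By submodularity,
\[
\varphi(u\wedge v)\le\varphi(v)+\varphi(u)-\varphi(u\vee v)\le\varphi(v)+\delta .
\]
As $v$ minimizes $\varphi+\frac h2\cE$, this forces $\cE(v)-\cE(u\wedge v)\le2\delta/h$. Lemma~\ref{lem:energy}(iii) gives
\begin{equation}\label{eq:uv}
\cE(u-v)\le\cE(u)-\cE(v)+4\delta/h .
\end{equation}

Let $p$ be a supergradient of $W$ at $\alpha$. The numbers $R_\pm:=W(\alpha)\pm hp-W(\alpha\pm h)$ are nonnegative and add up to $R$. From $W(\alpha-h)\le\varphi(u)-h\cE(u)$ we get $\cE(u)\le p+(R_-+\delta)/h$. From
\[
\tfrac h2\,\cE(v)\ge W(\alpha+h)-W(\alpha+h/2)\ge\tfrac h2\,p-R_+
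\]
we get $\cE(v)\ge p-2R_+/h$. Thus \eqref{eq:uv} yields $\cE(u-v)\le(2R+5\delta)/h$, and
\[
\|y-v\|^2\le4\cE(y-u)+4\cE(u-v)\le8(R+3\delta)/h .
\]
Since $v$ does not depend on $y$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $W:(0,\infty)\to[0,\theta]$ be concave and nondecreasing. If $\alpha_0>0$, $0<\delta\le\theta$ and $h=\frac{\alpha_0}2\sqrt{\delta/\theta}$, then the mean of $R_W(\cdot,h)$ over $[\alpha_0,2\alpha_0]$ is at most $\delta/2$.
\end{lemma}
\begin{proof}
We have $R_W(\alpha,h)=\int_0^h\big(W'(\alpha-\tau)-W'(\alpha+\tau)\big)d\tau$, and $0\le W'\le2\theta/\alpha_0$ on $[\alpha_0/2,\infty)$. Therefore
\[
\int_{\alpha_0}^{2\alpha_0}R_W(\alpha,h)\,d\alpha\le\int_0^h\big(W(\alpha_0+\tau)-W(\alpha_0-\tau)\big)d\tau\le\frac{2\theta h^2}{\alpha_0}=\frac{\alpha_0\delta}2 .\qedhere
\]
\end{proof}

Means of diameters are understood as upper integrals.

\begin{theorem}\label{thm:error}
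Suppose that Assumptions~\ref{as:Y} and~\ref{as:J} hold. For every probability measure $\P$, every $\alpha_0>0$ and every $0<\delta\le\theta$,
\[
\frac1{\alpha_0}\int_{\alpha_0}^{2\alpha_0}\big(\diam\cM_{L_\P}^\delta(\alpha)\big)^2\,d\alpha\le\frac{224\sqrt{\theta\delta}}{\alpha_0}.
\]
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:diam} and~\ref{lem:avg}, using $0\le W_\P\le\theta$.
\end{proof}

If $\widetilde L$ is any function with $|\widetilde L-L_\P|\le\delta/2$, then every minimizer of $\alpha\cE+\widetilde L$ lies in $\cM_{L_\P}^\delta(\alpha)$. For instance, suppose that a mass $\veps\le1/2$ of the scenarios is given arbitrary nonnegative losses, perhaps coming from a different PDE. Then the theorem applies with $\delta=2\theta\veps$.

\begin{remark}
The exponent is optimal. Take $Y=\R^n$ and $\theta=1$, and give the constraint $y_j\ge n^{-1/2}$ a probability proportional to $n+j$. It is kept when $\alpha<\alpha_j:=4(n+j)/(3n+1)$. For $\alpha\in[4/3,8/3]$, reversing the $k$ decisions whose $\alpha_j$ are nearest to $\alpha$ costs $O(k^2/n^2)$ and moves $y$ by $\sqrt{k/n}$.
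\end{remark}

\subsection{Out-of-sample performance}

Let $\xi_1,\dots,\xi_N$ be independent with law $\P$. An adversary inspects them and, in a measurable way, replaces at most $\veps N$ of them by other points of $\Xi$. Let $\Q_N$ be the resulting empirical measure, and let $\xi\sim\P$ be a fresh scenario. The proof below combines \eqref{eq:stable} with the leave-one-out argument of learning theory \cite{BE}. All minimizers in it are measurable for the completed $\sigma$-algebra, by the measurable selection theorem \cite{CV}.

\begin{theorem}\label{thm:sample}
Suppose that Assumptions~\ref{as:Y} and~\ref{as:J} hold. Let $\alpha$ be uniform on $[\alpha_0,2\alpha_0]$ and independent of the scenarios and of the adversary. Put $\hat y:=y_{\Q_N}(\alpha)$ and $\sigma^2:=2\theta(\veps+1/N)/\alpha_0$. Then there is a random correction $w\in Y$, which may depend on $\xi$, such that $\E\|w\|^2\le\sigma^2$ and
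\begin{equation}\label{eq:oos}
\E\big[\alpha\cE(\hat y)+\min\{J(\xi,\hat y+w),\theta\}\big]\le\E\,W_\P(\alpha)+2\theta\veps .
\end{equation}
\end{theorem}
\begin{proof}
Give mass $1/N$ to each sample. Let $\mu_0$ consist of the samples that were not replaced, let $\mu_1$ consist of all $N$ clean samples, and let $\mu_2$ consist of these together with $\xi$. Almost surely $\alpha$ is regular for these measures and for $\Q_N$. Write $y_k=y_{\mu_k}(\alpha)$. Theorem~\ref{thm:stable}(ii) gives $y_0\le y_1\le y_2$ and $y_0\le\hat y$.

Set $w=y_2-y_0$. Then $\hat y+w\ge y_2$, and \eqref{eq:stable} gives $\E\|w\|^2\le\sigma^2$. Write $J_\theta=\min\{J,\theta\}$. Since $y_2$ is a symmetric function of $\xi_1,\dots,\xi_N,\xi$,
\[
\E J_\theta(\xi,\hat y+w)\le\E J_\theta(\xi,y_2)=\E L_{\mu_1}(y_2)\le\E L_{\mu_1}(y_1).
\]
Next, \eqref{eq:cost} for the pair $\mu_0\le\Q_N$ gives $\E[\alpha(\cE(\hat y)-\cE(y_0))]\le2\theta\veps$. Also $\cE(y_0)\le\cE(y_1)$. The left-hand side of \eqref{eq:oos} is thus at most $\E W_{\mu_1}(\alpha)+2\theta\veps$. Finally, testing the empirical problem with $y_\P(\alpha)$ shows that $\E W_{\mu_1}(\alpha)\le\E W_\P(\alpha)$.
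\end{proof}

If the losses are $\Lambda$-Lipschitz, the correction can be removed, and
\[
\E\big[\alpha\cE(\hat y)+L_\P(\hat y)-W_\P(\alpha)\big]\le2\theta\veps+\Lambda\sigma .
\]
If $J(\xi,\cdot)$ expresses a state constraint $y\in C(\xi)$, Markov's inequality gives, for every $\eta>0$,
\[
\E[\alpha\cE(\hat y)]+\theta\Pr\big[\dist(\hat y,C(\xi))>\eta\big]\le\E\,W_\P(\alpha)+2\theta\veps+\theta\sigma^2/\eta^2 .
\]

\subsection{Global minimization}

Let $\P$ give probabilities $p_1,\dots,p_N$ to scenarios with losses $J_1,\dots,J_N$, where $N\ge2$. Some of these may be corrupted. Fix any $\alpha>0$. For $S\subset\{1,\dots,N\}$, consider the convex control problem
\begin{equation}\label{eq:sub}
V(S):=\min_{y\in Y}\ \alpha\cE(y)+\sum_{i\in S}p_iJ_i(y).
\end{equation}
Solving it to accuracy $\zeta$ means returning a control with objective value at most $V(S)+\zeta$, together with that value, or correctly reporting that $V(S)\ge\theta$.

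We use two known facts about a submodular set function $F$. First, it can be minimized with $O(N^3\log^2N)$ evaluations and polynomially many arithmetic operations \cite{LSW}. Second, the Lov\'asz extension
\[
\widehat F(x):=\int_0^1F(\{i:x_i>\tau\})\,d\tau
\]
is convex on $[0,1]^N$ and has the same minimum as $F$. A subgradient at $x$ consists of the increments of $F$ when the indices are added in decreasing order of $x_i$ \cite{Lov,Bach}.

\begin{theorem}\label{thm:alg}
Suppose that Assumptions~\ref{as:Y} and~\ref{as:J} hold.
\begin{enumerate}
\item A global minimizer of $\Phi_\P$ is obtained from $O(N^3\log^2N)$ exact solutions of \eqref{eq:sub}.
\item For $0<\delta\le\theta$, a global $\delta$-minimizer is obtained from at most $37N^2\theta^2/\delta^2$ solutions of \eqref{eq:sub} to accuracy $\delta/(4N)$.
\end{enumerate}
The remaining arithmetic is polynomial in $N$ in case \textup{(i)}, and in $N$ and $\theta/\delta$ in case \textup{(ii)}.
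\end{theorem}
\begin{proof}
Clearly $V$ is nondecreasing and $V(\emptyset)=0$. To see that it is submodular, let $V(S)$ and $V(S')$ be finite, with minimizers $y$ and $y'$. Test $S\cup S'$ with $y\vee y'$ and test $S\cap S'$ with $y\wedge y'$. The energy terms and the terms with $i\in S\cap S'$ do not increase in total, by submodularity. The other terms do not increase because $J_i$ is nonincreasing. By Lemma~\ref{lem:trunc},
\[
F(S):=\min\{V(S),\theta\}+\theta\sum_{i\notin S}p_i
\]
is submodular.

Let $\varphi=\alpha\cE+L_\P$. For any $y$, the set $S=\{i:J_i(y)\le\theta\}$ satisfies $F(S)\le\varphi(y)$. Conversely, if $V(S)<\theta$, the solution $y_S$ of \eqref{eq:sub} satisfies $\varphi(y_S)\le F(S)$. If $V(S)\ge\theta$, then $\varphi(0)\le\theta\le F(S)$. Hence $\min F=\min\varphi$, and a minimizer of $F$ yields one of $\varphi$. This proves (i).

For (ii), put $\zeta=\delta/(4N)$ and run the projected subgradient method on $\widehat F$. Each step uses $N$ solves. The exact subgradient $g_k$ at the iterate $x_k$ has $\ell^1$ norm at most $2\theta$, because the two terms of $F$ are monotone with values in $[0,\theta]$. The computed vector $\tilde g_k$ satisfies $\|\tilde g_k-g_k\|_1\le N\zeta=\delta/4$, so $\|\tilde g_k\|_2\le3\theta$.

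Take $T=\lceil36N\theta^2/\delta^2\rceil$ steps of size $\sqrt{N/T}/(3\theta)$. Summing the changes of $\|x_k-x\|_2^2$ gives, for every $x\in[0,1]^N$,
\[
\frac1T\sum_{k=1}^T\ip{\tilde g_k}{x_k-x}\le3\theta\sqrt{N/T}\le\frac\delta2 .
\]
Therefore $\widehat F(x_k)\le\min F+3\delta/4$ for some $k$. This value is an average of $F$ over the sets used in step $k$, including $\emptyset$. The best among $0$ and the computed controls thus has $\varphi\le\min\varphi+3\delta/4+\zeta\le\min\varphi+\delta$.
\end{proof}

These counts do not depend on a mesh or on the size of the outliers. In (ii), the discretization used for \eqref{eq:sub} need not satisfy a discrete maximum principle.

\section{Particular cases}\label{sec:cases}

\subsection{Linear equations with additive noise}\label{subsec:pde}

Let $\Omega\subset\R^d$ be a bounded domain. Let $\cD=-\nabla\cdot(a\nabla\,\cdot\,)$ carry Dirichlet conditions, where $a$ is deterministic, symmetric, bounded and uniformly elliptic. The solution of $\cD u=z+b(\xi)$ is $u=y+\cD^{-1}b(\xi)$, with $y=\cD^{-1}z$. Thus $u\ge u_{\min}$ means $y\ge\psi(\xi)$, where $\psi(\xi):=u_{\min}-\cD^{-1}b(\xi)$. We assume only that $\psi:\Xi\to L^2(\Omega)$ is measurable. The $H^{-s}$ norm of the control is
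\begin{equation}\label{eq:norm}
\|y\|:=\|\cD^{-s/2}z\|_{L^2}=\|\cD^{r/2}y\|_{L^2},\qquad r:=2-s .
\end{equation}

\begin{prop}\label{prop:examples}
For $1\le s\le2$, the domain of $\cD^{r/2}$ with the norm \eqref{eq:norm} satisfies Assumption~\ref{as:Y}. Assumption~\ref{as:J} holds for each of the following losses and for their sums:
\begin{enumerate}
\item the constraint $y\ge\psi(\xi)$ a.e.\ on a measurable subset of $\Omega$;
\item the one-sided tracking term $\int_\Omega(\psi(\xi)-y)_+^q\,dx$, with $q\ge1$;
\item the excess $(g(\xi,y)-\gamma)_+$ of the peak violation $g(\xi,y):=\esssup_\Omega(\psi(\xi)-y)_+$ over a level $\gamma\ge0$.
\end{enumerate}
\end{prop}
\begin{proof}
For $r=0$ and $r=1$ we have $\|\,|y|\,\|=\|y\|$. For $0<r<1$, the spectral theorem gives
\[
\|y\|^2=c_r\int_0^\infty\big(\|y\|_{L^2}^2-\ip{e^{-\tau\cD}y}y_{L^2}\big)\,\tau^{-1-r}\,d\tau,\qquad c_r>0 .
\]
The heat semigroup preserves positivity, so the integrand does not increase when $y$ is replaced by $|y|$.

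Each loss is a convex, nondecreasing, lower semicontinuous function of $\psi(\xi)-y\in L^2(\Omega)$. This gives everything except submodularity. In case (ii), submodularity holds with equality. In cases (i) and (iii), the loss at $y\wedge y'$ is the larger of the losses at $y$ and $y'$, and the loss at $y\vee y'$ is at most the smaller.
\end{proof}

A deterministic $L^2$ tracking term can be included in $\cE$ by completing the square and translating $y$. The weight $\alpha$ then multiplies the whole deterministic cost. For pure constraints only the ratio $\alpha/\theta$ matters, so averaging over $\alpha$ is the same as averaging over $1/\theta$.

The $L^2$ control norm is admissible for the storage equation $y'+cy=z$ on a bounded time interval, with $y(0)=0$. Indeed, $|y|'+c|y|=\operatorname{sign}(y)(y'+cy)$ a.e.

\subsection{Conditional Value-at-Risk of the peak violation}

In the setting of Proposition~\ref{prop:examples}, consider
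\begin{equation}\label{eq:cvar}
\Psi(y,\gamma):=\alpha\cE(y)+(1-\beta)\gamma+\int_\Xi\min\{(g(\xi,y)-\gamma)_+,\theta\}\,d\P,\qquad\gamma\ge0 .
\end{equation}
For $\theta=\infty$, the minimum over $\gamma$ is $\alpha\cE(y)+(1-\beta)\operatorname{CVaR}_\beta(g(\cdot,y))$ \cite{RU}. For finite $\theta$, and with the convention of Remark~\ref{rem:norm}, this is the unsmoothed $L^1$ Rockafellian of \cite{ABCV}, minimized over the perturbation and multiplied by $1-\beta$.

\begin{theorem}\label{thm:cvar}
Let $1\le s\le2$.
\begin{enumerate}
\item If $\P$ has $N$ scenarios, $0\le\beta<1$ and $0<\delta\le\theta$, a global $\delta$-minimizer of $\Psi$ is obtained from $O(N^2\theta^3/\delta^3)$ convex control problems solved to accuracy $\delta/(8N)$.
\item Let $\P$ be arbitrary. Let $\alpha$ and $1-\beta$ be independent and uniform on $[\alpha_0,2\alpha_0]$ and $[\ell_0,2\ell_0]$, where $0<\ell_0\le1/2$. If $0<\delta\le\ell_0^2\theta/36$, then the set of controls occurring in $\delta$-minimizers of $\Psi$ has mean squared diameter at most
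\[
\frac{550\,\theta}{\alpha_0\sqrt{\ell_0}}\Big(\frac\delta\theta\Big)^{1/4}.
\]
This set contains every optimal control for every $\Q$ with $\theta\|\P-\Q\|_1\le\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\ell=1-\beta$. The function $\Psi$ is coercive, $1$-Lipschitz in $\gamma$ and sequentially weakly lower semicontinuous, so it has a minimizer $(y^\star,\gamma^\star)$. Since $\Psi(0,0)\le\theta$, we have $\gamma^\star\le\theta/\ell$. Rounding $\gamma^\star$ up to a multiple of $\delta/(2\ell)$ costs at most $\delta/2$. Item (i) follows by applying Theorem~\ref{thm:alg}(ii), with tolerance $\delta/2$, at each of these $O(\theta/\delta)$ levels.

For (ii), let $W(\alpha,\ell)$ be the minimum of $\Psi$, defined for all $\alpha,\ell>0$. It is concave and nondecreasing in each variable, with values in $[0,\theta]$. If $\gamma$ and $\gamma'$ occur in $\delta$-minimizers and $0<k<\ell$, then
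\[
W(\alpha,\ell-k)\le W(\alpha,\ell)+\delta-k\gamma,\qquad W(\alpha,\ell+k)\le W(\alpha,\ell)+\delta+k\gamma' .
\]
Hence $|\gamma-\gamma'|\le\Gamma:=(R_{W(\alpha,\cdot)}(\ell,k)+2\delta)/k$. Take $k=\frac{\ell_0}2\sqrt{\delta/\theta}$. By Lemma~\ref{lem:avg}, the mean of $\Gamma$ is at most $5\sqrt{\theta\delta}/\ell_0$. The mean of $\delta+\Gamma$ is thus at most $\delta':=6\sqrt{\theta\delta}/\ell_0\le\theta$.

Every control in question is a $(\delta+\Gamma)$-minimizer of $\Psi(\cdot,\gamma^\star)$. As a function of the control weight, the value of the problem with $\gamma^\star$ frozen lies above $W(\cdot,\ell)$ and touches it at $\alpha$. Its second difference at $\alpha$ is therefore at most that of $W(\cdot,\ell)$. By Lemma~\ref{lem:diam}, the squared diameter is at most
\[
\frac{32}h\Big(R_{W(\cdot,\ell)}(\alpha,h)+3(\delta+\Gamma)\Big).
\]
With $h=\frac{\alpha_0}2\sqrt{\delta'/\theta}$, Lemma~\ref{lem:avg} bounds the mean by $224\sqrt{\theta\delta'}/\alpha_0$, and $224\sqrt6<550$. The last assertion holds because replacing $\P$ by $\Q$ changes $\Psi$ by at most $\frac\theta2\|\P-\Q\|_1$.
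\end{proof}

\section{Hard examples}\label{sec:hard}

We now drop Assumptions~\ref{as:Y} and~\ref{as:J}. Let $\lambda_1,\dots,\lambda_n$ be linearly independent bounded linear functionals on a Hilbert space $Y$, with Gram matrix $G$, and put $K=G^{-1}$. The least energy of an element with prescribed values $\lambda_j(y)=\psi_j$ is $\frac12\psi^\top K\psi$. The vector of multipliers is $K\psi$, so
\begin{equation}\label{eq:active}
\min\{\cE(y):\lambda_j(y)\ge\psi_j\text{ for all }j\}=\tfrac12\psi^\top K\psi\qquad\text{if }K\psi\ge0 .
\end{equation}
We use small perturbations $\psi=G\one+v$ of the vector $G\one$, whose multipliers all equal one. For these the minimum is $e_0+\one^\top v+\frac12v^\top Kv$, where $e_0=\frac12\one^\top G\one$.

\subsection{Stability requires the maximum principle}

\begin{prop}\label{prop:unstable}
Let the scenarios be all systems of lower bounds on $\lambda_1,\dots,\lambda_n$. If every off-diagonal entry of $K$ is nonpositive, then \eqref{eq:stable} holds. Otherwise there are probability measures with $\|\P_\veps-\Q_\veps\|_1\to0$ whose optimal controls are unique and stay a fixed distance apart on a fixed interval of values of $\alpha$.
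\end{prop}
\begin{proof}
Optimal controls have least norm given their values $\lambda_j(y)$. We may therefore take $Y=\R^n$ with $\|y\|^2=y^\top Ky$. In the first case Assumption~\ref{as:Y} holds, and Theorem~\ref{thm:stable} applies.

Suppose that $K_{jk}>0$ for some $j\ne k$, and rescale so that $\theta=1$. Let $\psi^0=G\one$. Obtain $\psi^1$ by raising its $j$th entry by $\eta_1$, and $\psi^2$ by raising its $k$th entry by $\eta_2$. Choose small $\eta_1,\eta_2>0$ such that $\psi^1$ and $\psi^2$ have the same cost $e_0+\Delta$ in \eqref{eq:active}. Imposing both costs $e_0+2\Delta+\Gamma$, where $\Gamma=\eta_1\eta_2K_{jk}>0$.

Give $\psi^0,\psi^1,\psi^2$ the probabilities $1-2p,p,p$, where $p(e_0/\Delta+2)<1$. Keeping no scenario, only $\psi^0$, $\psi^0$ and one other, or all three gives the values
\[
1,\qquad\alpha e_0+2p,\qquad\alpha(e_0+\Delta)+p,\qquad\alpha(e_0+2\Delta+\Gamma).
\]
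The third is strictly the smallest when $p/(\Delta+\Gamma)<\alpha<p/\Delta$. Fix a compact subinterval. For small $\veps>0$, the probabilities $(1-2p,p+\veps,p-\veps)$ make $\psi^1$ the unique minimizer there. Exchanging the last two probabilities makes it $\psi^2$.
\end{proof}

\subsection{The threshold for tractability}

Let $\Omega=(0,1)$ and $\cD=-d^2/dx^2$. Fix a rational $s\in[0,3/2)$ and use the norm \eqref{eq:norm}. Since $r>1/2$, point values are bounded functionals.

An instance of problem $\mathrm R_s$ consists of an integer $M$, finitely many scenarios with their probabilities, and $\alpha,\theta,\delta>0$. Each scenario imposes lower bounds on the state at some of the nodes $j/M$, $0<j<M$. All numbers are rational, with numerators and denominators written in unary. The task is to compute the optimal value of \eqref{eq:relaxed} to within $\delta$.

\begin{theorem}\label{thm:hard}
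\begin{enumerate}
\item For $1\le s<3/2$, problem $\mathrm R_s$ is solvable in polynomial time.
\item For $0\le s<1$, it is NP-hard. Moreover, the second alternative of Proposition~\ref{prop:unstable} occurs on a suitable grid.
\item Problem $\mathrm R_1$ becomes NP-hard after any one of the following changes:
\begin{enumerate}[label=\textup{(\alph*)}]
\item each scenario has its own state equation $-(au')'=z$, with $a$ piecewise constant and $2/3\le a\le2$, while the control norm is unchanged;
\item a scenario may impose upper bounds as well as lower bounds;
\item the penalty is replaced by an upper bound on the probability of violation.
\end{enumerate}
\end{enumerate}
\end{theorem}

Two of the reductions share the following step. We write $\one_I$ for the indicator vector of a set $I$.

\begin{lemma}\label{lem:red}
Let a graph on $N$ vertices have independence number $\nu$. Suppose that $I_1,\dots,I_N$ are disjoint subsets of $\{1,\dots,n\}$, that $c>0$, and that $B_{ik}:=\one_{I_i}^\top K\one_{I_k}$ satisfies, for $i\ne k$,
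\begin{equation}\label{eq:B}
B_{ik}\ge c\ \text{ on edges},\qquad|B_{ik}|\le c/(10N^2)\ \text{ on non-edges}.
\end{equation}
Let $0<\eta\le1/(n\|K\|)$. Then there is a relaxed problem whose value, known to within $\eta^2c/10$, determines $\nu$. Each of its scenarios imposes lower bounds either on one functional or on those indexed by one set $I_i$.
\end{lemma}
\begin{proof}
Take $\alpha=1$. It suffices to specify the price $\theta p$ of deleting each scenario. Scenario $i$ requires $\lambda_j(y)\ge(G\one)_j+\eta$ for $j\in I_i$, and its price is
\[
w_i=\eta|I_i|+\tfrac12\eta^2B_{ii}+\tfrac12\eta^2c .
\]
For each $j$, a further scenario requires $\lambda_j(y)\ge(G\one)_j$. Its price exceeds by one the cost of satisfying all scenarios, so it is never deleted. By \eqref{eq:active}, keeping the set $S$ of vertices gives the value
\[
e_0+\sum_{i=1}^Nw_i+\eta^2\Big(\sum_{i<k,\ i,k\in S}B_{ik}-\frac c2|S|\Big).
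\]
Non-edges contribute at most $c/20$ to the bracket in absolute value. The set $S$ spans at least $(|S|-\nu)_+$ edges. Hence the minimum of the bracket is within $c/20$ of $-c\nu/2$. Since $c/20+c/10<c/4$, the claim follows.
\end{proof}

In our applications $n$, $\|G\|$, $\|K\|$, $c$, $1/c$ and $1/\eta$ are bounded by a polynomial in $N$. All data can be computed to any inverse polynomial accuracy in polynomial time. Changing a vector of lower bounds by $v$ changes the least feasible norm by at most $\|K\|^{1/2}\|v\|_2$. The bounds and prices can therefore be rounded to a common polynomial denominator while changing the value by at most $\eta^2c/20$. The lemma then gives a polynomial reduction from the independent set problem.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\lambda_j(y)=y(j/M)$, so that
\[
G_{jj'}=2\sum_{k\ge1}(\pi k)^{-2r}\sin(\pi kj/M)\sin(\pi kj'/M).
\]
Define the even, $2\pi$-periodic function
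\[
m(\omega):=\Big(\sum_{l\in\mathbf Z}|\omega+2\pi l|^{-2r}\Big)^{-1},\qquad m(0):=0,
\]
and put $\omega_k=\pi k/M$. The vectors $(\sqrt{2/M}\sin j\omega_k)_j$, $0<k<M$, are orthonormal. Grouping the frequencies congruent to $\pm k$ modulo $2M$ shows that they are eigenvectors of $G$ with eigenvalues $M^{1-2r}/m(\omega_k)$. Therefore
\begin{equation}\label{eq:K}
M^{1-2r}K_{jj'}=\frac2M\sum_{k=1}^{M-1}m(\omega_k)\sin(j\omega_k)\sin(j'\omega_k).
\end{equation}
On $[-\pi,\pi]$ the function $m$ is comparable to $|\omega|^{2r}$, so $\|G\|$ and $\|K\|$ are polynomially bounded in $M$. The series defining $m$ has a polynomially decaying tail. Hence both matrices can be computed to inverse polynomial accuracy in polynomial time.

\smallskip
\emph{Item \textup{(i)}.} Assumption~\ref{as:Y} holds by Proposition~\ref{prop:examples}, and nodal lower bounds satisfy Assumption~\ref{as:J}. In terms of nodal values, \eqref{eq:sub} minimizes $\frac\alpha2y^\top Ky$ subject to lower bounds. The condition number is polynomial, so projected gradient descent reaches the required accuracy in polynomial time. Now apply Theorem~\ref{thm:alg}(ii).

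\smallskip
\emph{Item \textup{(ii)}.} Here $r>1$. Near zero, $m(\omega)=|\omega|^{2r}/(1+|\omega|^{2r}\varrho(\omega))$ with $\varrho$ smooth. Thus $m$ is of class $C^2$, its Fourier coefficients satisfy $\widehat m(q)=O(q^{-2})$, and
\[
m(\omega)=-2\sum_{q\ge1}\widehat m(q)\,(1-\cos q\omega)=o(\omega^2)\qquad\text{as }\omega\to0 .
\]
Suppose that $\widehat m(q)\le0$ for all $q\ge1$. Since $m\not\equiv0$, one of these coefficients is negative. Its term bounds $m$ below by a positive multiple of $\omega^2$ near zero, a contradiction. We may therefore fix $q_0\ge1$ with $\widehat m(q_0)>0$, and a rational $c_0\in(0,\widehat m(q_0)/2]$. Both depend only on $s$.

Write the product of sines in \eqref{eq:K} as a difference of cosines, and extend the sum to all $k$ modulo $2M$. The terms $k=0$ and $k=M$ vanish, and we obtain
\begin{equation}\label{eq:alias}
M^{1-2r}K_{jj'}=\sum_{l\in\mathbf Z}\big(\widehat m(j-j'+2Ml)-\widehat m(j+j'+2Ml)\big).
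\end{equation}

Take a graph with $N$ vertices and with edges numbered $1,\dots,E$. For an integer $D\ge2q_0$, put $M=(E+1)D+q_0$. Assign the nodes $eD$ and $eD+q_0$ to the two endpoints of edge $e$, and let $I_i$ be the set of nodes assigned to vertex $i$. Assigned nodes are at distance at least $D$ from $0$ and from $M$. Nodes of different edges are at least $D/2$ apart.

For distinct assigned nodes, \eqref{eq:alias} therefore equals $\widehat m(q_0)+O(D^{-2})$ if they belong to the same edge, and $O(D^{-2})$ otherwise. Let $A$ be the adjacency matrix. Since $|I_i|\le N$,
\[
M^{1-2r}B_{ik}=\widehat m(q_0)A_{ik}+O(N^2/D^2),\qquad i\ne k .
\]
If $D$ is a large constant times $N^2$, then \eqref{eq:B} holds with $c=c_0M^{2r-1}$, and Lemma~\ref{lem:red} gives NP-hardness. The case of a single edge shows that $K$ has a positive off-diagonal entry, so Proposition~\ref{prop:unstable} applies.

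\smallskip
\emph{Item \textup{(iii)(a)}.} Now $z=-y''$ and $\|y\|=\|y'\|_{L^2}$. Let $1/a=1+v$, where $v$ has mean zero, is supported in $(0,1/2)$, and satisfies $|v|\le1/2$. The Dirichlet problem $-(au')'=z$ gives $u'=(1+v)(y'-\int vy')$, so
\[
u(1/2)=y(1/2)+\tfrac12\int_0^1vy'\,dx .
\]
Let $\chi_1,\dots,\chi_N$ be orthonormal step functions of mean zero, with disjoint supports in $(0,1/2)$, on which they take the values $\pm\sqrt{2N}$. Put
\[
D=20N^3,\qquad U=I+A/D,\qquad\rho=\frac1{8\sqrt{2N}},\qquad v_i=2\rho\sum_k(U^{-1})_{ik}\chi_k .
\]
Since $\|U^{-1}\|\le2$, we have $|v_i|\le1/2$. Let $\lambda_i(y)$ be the value $u(1/2)$ for $v=v_i$, and let $\lambda_0(y)=y(1/2)$, which corresponds to $a=1$.

The functionals $\lambda_i-\lambda_0$ are orthogonal to $\lambda_0$ and have Gram matrix $\rho^2U^{-2}$. The block of $K$ indexed by $1,\dots,N$ is therefore
\[
\rho^{-2}U^2=\rho^{-2}\big(I+2A/D+A^2/D^2\big).
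\]
Take $I_i=\{i\}$ and $c=1/(\rho^2D)$. Then $B_{ik}\ge2c$ on edges and $|B_{ik}|\le c/(20N^2)$ on non-edges. This leaves room to round the values of the $v_i$ toward zero, to a polynomial denominator, while keeping \eqref{eq:B}. Lemma~\ref{lem:red} applies.

\smallskip
\emph{Item \textup{(iii)(b)}.} Put $M=E+1$ and use one scenario for each vertex. For edge $e$, one endpoint requires $y(e/M)\ge1$ and the other requires $y(e/M)\le-1$. A set of scenarios is feasible exactly when it is independent, and then a piecewise linear state with $\cE\le2M^2$ satisfies it. With unit prices and $\alpha=1/(10M^2)$, the optimal value lies in $[N-\nu,N-\nu+1/5]$.

\smallskip
\emph{Item \textup{(iii)(c)}.} We adapt the clique reduction of \cite{LAN}. For $s=1$, the matrix $K$ is tridiagonal, with $2M$ on the diagonal and $-M$ beside it. Put $M=2N+1$, $\alpha=1$ and $\eta=1/(2M)$. Each edge $\{i,k\}$ is a scenario, with lower bounds $G\one+\eta\one_{\{2i,2k\}}$, and all scenarios are equally likely. By \eqref{eq:active}, a nonempty set of edges covering $n'$ vertices costs $e_0+n'(\eta+M\eta^2)$. For $q\ge2$, one can thus keep $\binom q2$ scenarios at cost at most $e_0+q(\eta+M\eta^2)$ exactly when the graph has a clique of size $q$. Consecutive costs differ by more than $\eta$, so the tolerance $\eta/3$ suffices.
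\end{proof}

\subsection{Approximation for random operators}

For the $L^2$ cost and random coefficients, positivity of the solution operators still gives a constant factor. The argument combines the scaling used for covering problems in \cite{XA} with the random threshold used for prize-collecting problems \cite{WS}.

\begin{prop}\label{prop:two}
Let $T_1,\dots,T_N$ be bounded, positivity-preserving linear operators on $L^2(\Omega)$, and let $\psi_i\in L^2(\Omega)$. One convex program and a search over at most $N+1$ scalings give a control whose objective
\[
\frac\alpha2\|z\|_{L^2}^2+\theta\sum_{i:\ T_iz\not\ge\psi_i}p_i
\]
is at most twice the minimum.
\end{prop}
\begin{proof}
Minimize $\frac\alpha2\|z\|_{L^2}^2+\theta\sum_ip_i(1-x_i)$ subject to $z\ge0$, $x\in[0,1]^N$ and $T_iz\ge x_i\psi_i^+$. For any control, its positive part and the indicator vector of its satisfied scenarios are feasible. The convex value is therefore at most the true minimum.

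Let $(z,x)$ be optimal, and let $\tau$ be uniform on $[1/2,1]$. The control $z/\tau$ satisfies scenario $i$ whenever $x_i\ge\tau$. We have $\E\tau^{-2}=2$ and $\Pr[\tau>x_i]\le2(1-x_i)$. Hence, for some $\tau$, the quantity $\frac\alpha2\|z/\tau\|_{L^2}^2+\theta\sum_{x_i<\tau}p_i$ is at most twice the convex value. Raising $\tau$ to the smallest element of $\{x_1,\dots,x_N,1\}$ that is at least $\tau$ does not increase this quantity.
\end{proof}

\section{Conclusions}\label{sec:concl}

For one-sided constraints with additive noise, a maximum principle for the control norm gives the $L^1$ Rockafellian a lattice structure. Its global minimizer can then be computed from polynomially many convex problems. On average over the control weight, that minimizer is stable under corruption and generalizes from samples at a dimension-free rate. The one-dimensional examples show that two modeling choices decide whether the problem is tractable: the norm on the control, and whether deleted mass is priced or budgeted.

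Several questions remain. We do not know whether the exponent in Theorem~\ref{thm:cvar} or the factor in Proposition~\ref{prop:two} is optimal. The bounds in Theorem~\ref{thm:alg} treat the control problems as unrelated, although they are nested, so much faster methods may exist. Control constraints and semilinear equations are not covered.

\end{document}
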